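\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\newcommand\Eb{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Xc{\mathcal{X}}
\newcommand\Ic{\mathcal{I}}
\newcommand\Cc{\mathcal{C}}
\newcommand\Sc{\mathcal{S}}
\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\eps{\varepsilon}

\begin{document}
\title{Geometric Ergodicity of Buffered IEEE~802.11 Broadcast Networks without Decoupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ stations which all hear each other and use the IEEE~802.11 broadcast back-off, with a common window, Poisson arrivals and infinite buffers. Fayolle and Muhlethaler obtained a stability condition for this network, in its greedy mode, by assuming that each station sees independent slots. We remove this assumption. For identical stations, the Markov chain of the whole network is geometrically ergodic if and only if the arrival rate is below an explicit value, and it is transient above that value. For every $n\ge2$ this value exceeds the decoupled one, by a factor of order $n/\ln^2 n$ when the window is fixed. For unequal rates we give a recursive necessary and sufficient condition for geometric ergodicity. We also give explicit bounds, which match asymptotically for a fixed window, sufficiently dispersed rates and mini-slots no longer than packets. The stability region need not be monotone: lowering some rates can make a stable network transient. Ordinary positive recurrence in the cases of equality is left open.
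\end{abstract}

\emph{MSC 2020 Subject Classification}: Primary 60J10; secondary 60K25, 90B18.

\section{Introduction}
Since the work of Bianchi~\cite{Bi}, most analyses of the IEEE~802.11 back-off follow a single station and replace the others by a channel which is busy independently from slot to slot. Fayolle and Muhlethaler~\cite{FM} applied this \emph{decoupling} to broadcast stations with infinite buffers. Their main network result \cite[Theorem~3.7]{FM} states that $n=M+1$ identical greedy stations are stable exactly when the arrival rate per station is less than
\begin{equation}\label{eq:FM}
\lambda_{\max}=\frac{1-u}{T(1-u^n)+\sigma u^n},\qquad 2u^n=W(1-u),\quad 0<u<1.
\end{equation}
Here $T$ is the packet duration, $\sigma$ the mini-slot duration and $W$ the window.

We keep their protocol, drop the decoupling, and study the Markov chain formed by all the counters and all the queues. For identical stations we prove that this chain is geometrically ergodic if and only if the arrival rate is less than
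\begin{equation}\label{eq:star}
\lambda^*=\frac{2}{W(\sigma+Tb_n)},\qquad
b_n=\sum_{k\ge1}\left[1-\Bigl(1-\frac{2}{(W+1)^k}\Bigr)^{n}\right],
\end{equation}
and that it is transient above $\lambda^*$. This holds for all $n,W,T,\sigma$. Moreover $\lambda^*>\lambda_{\max}$ as soon as $n\ge2$. At the point $\lambda^*$ we exclude geometric ergodicity, but we do not decide positive recurrence.

The accuracy of decoupling for buffered stations has been questioned on the basis of simulations~\cite{HDML}; see also the survey~\cite{Du}. The rigorous stability results known to us concern other access rules. Bordenave, McDonald and Prouti\`ere~\cite{BMP} show that the decoupled region is asymptotically exact for ALOHA and non-adaptive CSMA with attempt probabilities of order $1/n$. They also recall that the stability limit of homogeneous ALOHA is its saturation throughput. Collision-free CSMA is treated in~\cite{VBLP,CBLW}. Recursive criteria, in which queues are saturated one after another, are due to Szpankowski~\cite{Sz} and to Borst, Jonckheere and Leskel\"a~\cite{BJL}. Our general criterion has the same form. Their proofs rest on monotonicity, which fails here (Remark~\ref{rem:mono}). Finally, it is well known that in saturated networks a station drawing a zero counter keeps the others frozen~\cite{MC,TBX}, and we claim no novelty for the saturated computation of Proposition~\ref{prop:sat}.

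The criterion for arbitrary rates is proved in Section~\ref{sec:model}. It combines the induced chains of Malyshev and Menshikov (see~\cite{FMM}) with the compactness argument behind Hofbauer's average Lyapunov functions (see~\cite{Be}). Identical stations are the subject of Section~\ref{sec:id}. Section~\ref{sec:uneq} gives explicit conditions for unequal rates.

\section{System parameters}
The network is specified by the following data.
\begin{itemize}
\item $n\ge1$, the number of stations. We write $[k]=\{1,\dots,k\}$ and $[0]=\emptyset$.
\item $T>0$ and $\sigma>0$, the lengths of a \emph{full slot} and of a \emph{mini-slot}.
\item An integer $W\ge1$. Back-off counters are drawn independently and uniformly from $\{0,\dots,W\}$.
\item $\lambda_1\ge\dots\ge\lambda_n>0$, the rates of the independent Poisson arrival streams.
\end{itemize}
We set
\[
q=\frac1{W+1},\qquad \mu=\frac2W,
\]
so that a new counter vanishes with probability $q$ and has mean $1/\mu$. Broadcast packets are never retransmitted. As in \eqref{eq:FM}, throughput therefore counts all the packets sent, whether or not they collide.

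\section{Model of a network of greedy stations}\label{sec:model}
\subsection{Dynamics}
At the start of slot $s$, station $i$ holds $N_i(s)$ packets and has counter $K_i(s)$, with $K_i=0$ when $N_i=0$. It is \emph{ready} if $N_i\ge1$ and $K_i=0$.
\begin{itemize}
\item If some station is ready, the slot is full. Each ready station sends one packet, which leaves the system. The other counters do not move.
\item If no station is ready, the slot is a mini-slot, and each non-empty station lowers its counter by one.
\item The arrivals of a slot join the queues at its end. A packet which has just reached the head of its queue then draws a counter.
\end{itemize}
These are the greedy rules of \cite[Section~3.1]{FM}, except that the event \emph{channel busy} is now produced by the other stations. The \emph{network} is the Markov chain $X_s=(K_i(s),N_i(s))_{i\in[n]}$, with kernel $P$.

It is convenient to allow $N_i=\infty$, in which case station $i$ is \emph{saturated}. For $S\subset[n]$, let $\Xc_S$ be the countable set of states whose saturated stations are exactly those of $S$. It is invariant, and it carries the \emph{induced chain} $X^S$. The network is $X^\emptyset$. With the usual topology on $\mathbb N\cup\{\infty\}$, the union of the $\Xc_S$ is a compact metrizable space. For given arrivals and draws, the next state depends continuously on the present one. Hence $P$ maps continuous functions to continuous functions.

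\begin{lem}\label{lem:irr}
Each chain $X^S$ is irreducible and aperiodic.
\end{lem}
\begin{proof}
Let $o_S$ be the state in which all counters vanish and the stations outside $S$ are empty. Every state of $\Xc_S$, including $o_S$, can be reached from $o_S$ in one step. Conversely, start anywhere, and suppose that no packet arrives and that all draws equal $1$. The stations outside $S$ eventually empty. From the $W$th mini-slot on, all the stations of $S$ are ready after each mini-slot. Thus $o_S$ is reached in finitely many steps.
\end{proof}

An irreducible aperiodic countable chain is \emph{ergodic} if it is positive recurrent. It is \emph{geometrically ergodic} if the return time to one state, or equivalently to any state, has a finite exponential moment. We use the following standard criterion (\cite[Chapter~15]{MT}, applied to the $m$-step chain). The chain is geometrically ergodic if there are $m\ge1$, $\gamma<1$ and a finite function $g\ge1$ such that $P^mg$ is finite everywhere and $P^mg\le\gamma g$ outside a finite set.

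\subsection{Steady state of the induced chains}
Let $\Ic$ be the set of states with no ready station, and let $\Delta(x)\in\{\sigma,T\}$ be the length of a slot starting in state $x$. Call $S$ \emph{ergodic} if $X^S$ is. In that case, let $\pi_S$ be its stationary law and put
\begin{equation}\label{eq:theta}
\theta_S=\mu\,\frac{\pi_S(\Ic)}{\pi_S(\Delta)}>0.
\end{equation}
Thus $\theta_S/\mu$ is the number of mini-slots per unit of time.

\begin{lem}\label{lem:cons}
Let $S$ be ergodic. In $X^S$, the throughput $\pi_S(i\text{ is ready})/\pi_S(\Delta)$ of station $i$ equals $\theta_S$ if $i\in S$, and $\lambda_i$ if $i\notin S$. Moreover
\begin{equation}\label{eq:cons}
\pi_S(N_i=0\mid\Ic)=1-\frac{\lambda_i}{\theta_S}>0,\qquad i\notin S.
\end{equation}
\end{lem}
\begin{proof}
Up to a bounded error, the number of mini-slots which find station $i$ non-empty is the sum of the counters drawn for the packets it has sent. By the law of large numbers and the ergodic theorem, its throughput is therefore $\theta_S\,\pi_S(N_i>0\mid\Ic)$. For $i\in S$ this is $\theta_S$. For $i\notin S$ the queue empties infinitely often, so the throughput also equals $\lambda_i$. The inequality in \eqref{eq:cons} is strict because $\pi_S$ charges every state of $\Xc_S$.
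\end{proof}

Let $\xi_i(s)$ be the number of arrivals minus the number of departures at station $i$ during the first $s$ slots. This also makes sense for a saturated station.

\begin{lem}\label{lem:avg}
Let $\Sc$ be a non-empty family of subsets of $[n]$, closed under taking supersets, and let $\Cc=\bigcup_{S\in\Sc}\Xc_S$. Suppose that $c\in\mathbb R^n$ satisfies
\begin{equation}\label{eq:drift}
\sum_{i\in S}c_i(\lambda_i-\theta_S)<0\qquad\text{for every ergodic }S\in\Sc.
\end{equation}
Then there are $m\ge1$, $\eps>0$ and $\gamma<1$ such that, for all $x$ in an open neighbourhood of $\Cc$,
\[
\Eb_x\exp\Bigl(\eps\sum_ic_i\xi_i(m)\Bigr)\le\gamma.
\]
\end{lem}
\begin{proof}
The set $\Cc$ is compact and invariant. The function
\[
f(x)=\Eb_x\sum_ic_i\xi_i(1)=\sum_ic_i\bigl(\lambda_i\Delta(x)-\ind{i\text{ is ready in }x}\bigr)
\]
is continuous. By Lemma~\ref{lem:cons}, $\pi_S(f)$ is $\pi_S(\Delta)$ times the sum in \eqref{eq:drift}. The restriction of an invariant probability to any $\Xc_S$ is invariant. So every invariant probability $\pi$ on $\Cc$ is a mixture of the $\pi_S$, with $S\in\Sc$ ergodic, and satisfies $\pi(f)<0$.

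Put $f_m=\sum_{s<m}P^sf$. Suppose that for each $m$ some $x_m\in\Cc$ had $f_m(x_m)\ge0$. Since $P$ preserves continuity, a weak limit point of the measures $m^{-1}\sum_{s<m}P^s(x_m,\cdot)$ would be an invariant probability $\pi$ on $\Cc$ with $\pi(f)\ge0$. Hence $f_m<0$ on $\Cc$ for some $m$. By continuity and compactness, $f_m\le-\delta<0$ on an open neighbourhood of $\Cc$.

The variable $Y=\sum_ic_i\xi_i(m)$ has mean $f_m(x)$. Also $|Y|\le\max_i|c_i|\,(nm+A)$, where $A$ is the total number of arrivals in time $m\max(T,\sigma)$. The bound $e^y\le1+y+y^2e^{|y|}$ gives $\Eb_xe^{\eps Y}\le1-\eps\delta+O(\eps^2)$, uniformly on the neighbourhood. It remains to take $\eps$ small.
\end{proof}

\subsection{Stability condition of the network}
Write $\theta_k=\theta_{[k]}$ whenever $[k]$ is ergodic. Since $X^{[n]}$ is a finite chain, $\theta_n$ is always defined.

\begin{thm}\label{thm:gen}
Consider, in the order $k=n,n-1,\dots,1$, the inequalities
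\begin{equation}\label{eq:crit}
\lambda_k<\theta_k.
\end{equation}
\begin{enumerate}
\item If they hold for all $k>j$, where $0\le j\le n$, then $X^{[j]}$ is geometrically ergodic. In particular $\theta_j$ is defined.
\item If the first one to fail has index $j$, then the network is not geometrically ergodic. It is transient if $\lambda_j>\theta_j$.
\end{enumerate}
Hence the network is geometrically ergodic if and only if \eqref{eq:crit} holds for every $k$.
\end{thm}
\begin{proof}
1. We may assume $j<n$. Let $\Sc$ consist of the sets strictly containing $[j]$. Take an ergodic $S\in\Sc$ and let $k=\max S$, so that $k>j$. If $S=[k]$, then $\lambda_k<\theta_S$ by hypothesis. Otherwise some $i<k$ lies outside $S$, and \eqref{eq:cons} gives $\lambda_k\le\lambda_i<\theta_S$. In both cases the term of highest index in \eqref{eq:drift} is negative when $c_k>0$. As $\Sc$ is finite, \eqref{eq:drift} holds with $c_i=C^i\ind{i>j}$ for $C$ large enough.

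The set $\Xc_{[j]}\cup\Cc$ is compact and $\Xc_{[j]}$ is discrete. So the neighbourhood given by Lemma~\ref{lem:avg} contains all but finitely many states of $\Xc_{[j]}$. The drift criterion applies with $g=\exp(\eps\sum_{i>j}C^iN_i)$.

2. Start $X^{[j]}$ from $o_{[j]}$. By part~1 and Lemma~\ref{lem:cons}, almost surely
\begin{equation}\label{eq:lln}
\xi_i(s)/s\longrightarrow\pi_{[j]}(\Delta)(\lambda_i-\theta_j)\ge0,\qquad i\le j.
\end{equation}
Let $x_r$ be the state obtained from $o_{[j]}$ by replacing each infinite queue by $r+1$ packets. Start the network from $x_r$, with the same arrivals and draws. As long as $\min_{i\le j}\xi_i(s)\ge-r$, it has the same counters and transmissions as $X^{[j]}$, and it avoids the empty state $o=o_\emptyset$.

If $\lambda_j>\theta_j$, all the limits in \eqref{eq:lln} are positive. For large $r$ the network then avoids $o$ forever with positive probability, so it is transient.

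In either case, fix an integer $a\ge1$. By \eqref{eq:lln}, the network started from $x_r$ avoids $o$ during $ar$ slots with probability tending to $1$ as $r\to\infty$. It goes from $o$ to $x_r$ in $r$ slots, without returning to $o$, if in each of them the stations of $[j]$ receive two packets each, the others receive none, and all draws vanish. This has probability at least $\eta^r$, where $\eta>0$ depends on neither $r$ nor $a$. So the return time to $o$ exceeds $ar$ with probability at least $\eta^r/2$ for all large $r$. Since $a$ is arbitrary, it has no exponential moment.
\end{proof}

\section{A network of identical stations}\label{sec:id}
We have no closed form for $\theta_k$ when $k<n$. For equal rates, however, only $\theta_n$ is needed. We call \emph{cycle} the time interval from the start of a mini-slot to the start of the next one.

\begin{prop}\label{prop:sat}
We have $\theta_n=\lambda^*$, where $\lambda^*$ is given by \eqref{eq:star}.
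\end{prop}
\begin{proof}
Start $X^{[n]}$ with fresh counters, and let $U_{i,1},U_{i,2},\dots$ be the successive draws of station $i$. Its $p$th packet leaves after exactly $U_{i,1}+\dots+U_{i,p}$ mini-slots. Hence the number $\rho_i(m)$ of packets it sends in the $m$th cycle is the number of these partial sums equal to $m$. In particular $\rho_1(m),\dots,\rho_n(m)$ are independent. Station $i$ uses the first $\rho_i(m)$ full slots of the cycle, which thus contains $\max_i\rho_i(m)$ full slots.

The distinct partial sums form a renewal sequence, with steps uniform on $\{1,\dots,W\}$ and of mean $1/(2q)$. By the renewal theorem, for $k\ge1$,
\[
\Pb(\rho_i(m)\ge k)=q^{k-1}\,\Pb(\rho_i(m)\ge1)\longrightarrow2q^k\qquad(m\to\infty).
\]
So the variables $\max_i\rho_i(m)$ are bounded in $L^2$, and their means tend to $b_n$. Their Ces\`aro averages converge almost surely to $\pi_{[n]}(\Ic^c)/\pi_{[n]}(\Ic)$, which must therefore equal $b_n$. Now \eqref{eq:theta} gives $\theta_n=\mu/(\sigma+Tb_n)$.
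\end{proof}

\begin{thm}\label{thm:main}
Let $\lambda_1=\dots=\lambda_n=\lambda$.
\begin{enumerate}
\item The network is geometrically ergodic if and only if $\lambda<\lambda^*$. It is transient if $\lambda>\lambda^*$.
\item We have $\lambda^*=\lambda_{\max}$ for $n=1$, and $\lambda^*>\lambda_{\max}$ for every $n\ge2$.
\item As $n\to\infty$ with $W,T,\sigma$ fixed,
\[
\lambda^*\sim\frac{2\ln(W+1)}{WT\ln n},\qquad \lambda_{\max}\sim\frac{\ln n}{nT}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
1. If $\lambda\ge\lambda^*=\theta_n$, apply part~2 of Theorem~\ref{thm:gen} with $j=n$. Let $\lambda<\theta_n$, and suppose that \eqref{eq:crit} holds for all $k>j$, where $1\le j<n$. Then $[j]$ is ergodic, and \eqref{eq:cons} with $i=j+1$ gives $\lambda<\theta_j$. By induction all the inequalities \eqref{eq:crit} hold.

2. Since $1-u=\mu u^n$, formula \eqref{eq:FM} reads $\lambda_{\max}=\mu/(\sigma+T(u^{-n}-1))$. For $n=1$ we have $u^{-1}-1=\mu=b_1$. For $n\ge2$ the claim amounts to
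\begin{equation}\label{eq:comp}
1+b_n<u^{-n},
\end{equation}
which is proved in Appendix~\ref{app:comp}.

3. The $k$th term of $b_n$ lies between $1-\exp(-2nq^k)$ and $\min(1,2nq^k)$. Hence $b_n=\ln n/\ln(W+1)+O(1)$. Next, $1-u=\mu u^n$ forces $u\to1$ and $u^n\to0$. Putting $y=-n\ln u$, we get $1-u\sim y/n$ and $ye^y\sim\mu n$, so that $y\sim\ln n$. Finally $\lambda_{\max}\sim(1-u)/T$.
\end{proof}

Thus, for $n\ge2$ identical stations, the condition of \cite{FM} is sufficient for the stability of the actual network, but it is not necessary. With the values $T=1$, $\sigma=0.05$, $W=31$ used in \cite{FM}, the two formulas compare as follows.
\[
\begin{array}{c|ccc}
n&2&31&101\\\hline
\lambda_{\max}&0.3680&0.0457&0.0186\\
\lambda^*&0.3684&0.0661&0.0523
\end{array}
\]

\section{About unequal arrival rates}\label{sec:uneq}
An empty station can receive a packet, draw a zero counter and occupy the next slot. A station frozen in back-off cannot do so. Many lightly loaded stations may therefore deprive a heavily loaded one of the mini-slots it needs. To measure this effect, put
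\[
a_i=q\lambda_iT,\qquad
\Gamma=\sum_{i=1}^na_i\Bigl(1-\frac{\lambda_i}{\lambda_1}\Bigr),\qquad
L=\ln\frac1{\lambda_1T}.
\]
Let $H=\sum_ia_i\ind{N_i=0}$. For an ergodic set $S$, equation \eqref{eq:cons} gives
\[
G_S:=\pi_S(H\mid\Ic)=\sum_{i\notin S}a_i\Bigl(1-\frac{\lambda_i}{\theta_S}\Bigr).
\]
The next two lemmas bound $G_S$ from above and from below.

\begin{lem}\label{lem:up}
If $S$ is ergodic and non-empty, then $G_S\le\ln\bigl(2/(\theta_ST)\bigr)$.
\end{lem}
\begin{proof}
Let $h=\mathbf 1_{\Ic}\,e^H$. Then $h=\prod_ih_i$, where $h_i$ equals $0$ if station $i$ is ready, $e^{a_i}$ if it is empty, and $1$ otherwise. Given $X_0=x\notin\Ic$, the stations make independent transitions. If station $i$ would remain non-empty without arrivals, then $h_i(X_1)\le1$. Otherwise, with $y=\lambda_iT$,
\[
\Eb_xh_i(X_1)=e^{-(1-q)y}+(1-q)(1-e^{-y})\le1,
\]
because $e^{-(1-q)y}\le q+(1-q)e^{-y}$ by convexity. Thus $Ph\le1$ outside $\Ic$.

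Along a run of consecutive mini-slots, $H$ does not increase. Such a run has length at most $W$, since $S\ne\emptyset$. In the stationary chain it follows that
\[
h(X_0)\le\sum_{j=1}^W\ind{X_{-j}\notin\Ic}\,h(X_{1-j}).
\]
Hence $\pi_S(h)\le W\pi_S(\Ic^c)\le W\pi_S(\Delta)/T$. By Jensen's inequality and \eqref{eq:theta},
\[
e^{G_S}\le\frac{\pi_S(h)}{\pi_S(\Ic)}\le\frac{W\mu}{\theta_ST}=\frac2{\theta_ST}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:low}
Assume $\sigma\le T$ and $a_1<1$. Let $\ell>0$ and
\[
D=T\bigl(1+e^{\ell/(1-a_1)}\log_2(4n)\bigr).
\]
Then every ergodic set $S$ satisfies
\[
\theta_S\ge\frac\mu D\qquad\text{or}\qquad G_S\ge\ell-a_1-\frac{\ell\lambda_1D}{\mu}.
\]
\end{lem}
\begin{proof}
Start $X^S$ in a state of $\Ic$ in which the stations outside $S$ are empty, and follow it in continuous time. Let each packet arriving at these stations draw its future counter on arrival, and call this value its \emph{mark}. The law of the chain is unchanged.

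For $i\notin S$, define a workload $V_i(t)$ as follows. It starts from $0$, increases by the mark at each arrival, and is replaced by $(V_i-1)^+$ at the start of each mini-slot. On entering a slot, $V_i$ is thus the current counter plus the marks of the packets waiting behind the head. In particular, a mini-slot finds $V_i=0$ if and only if it finds station $i$ empty. Put
\[
\Phi(t)=\sum_{i\notin S}a_i\ind{V_i(t)=0},
\]
and let $t_m$ be the end of the $m$th cycle. We prove in Appendix~\ref{app:cycle} that
\begin{equation}\label{eq:cycle}
\Eb\int_0^{t_m}\ind{\Phi(t)<\ell}\,dt\le mD.
\end{equation}
If $\sum_{i\notin S}a_i<\ell$, this says that $\Eb t_m\le mD$. Since $t_m/m\to\mu/\theta_S$ almost surely, Fatou's lemma gives the first alternative.

Suppose now that $\sum_{i\notin S}a_i\ge\ell$. Define $\widetilde V_i$ and $\widetilde\Phi$ in the same way, from the same mini-slots and the same arrivals, with one exception. An arrival at station $i$ at time $t$ is ignored if $\widetilde V_i(t-)=0$ and $\widetilde\Phi(t-)<\ell$. These auxiliary workloads have no effect on the channel. Clearly $\widetilde V_i\le V_i$, so $\widetilde\Phi\ge\Phi$. Moreover $\widetilde\Phi\ge\ell-a_1$ at all times, since $\widetilde\Phi$ can only decrease from a value at least $\ell$, and by at most $a_1$.

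Let $Y_i$ and $\widetilde Y_i$ count those of the first $m$ mini-slots which find $V_i=0$ and $\widetilde V_i=0$ respectively. Let $R_i$ be the sum of the marks ignored at station $i$ before $t_m$. Then
\[
0\le V_i(t_m-)-\widetilde V_i(t_m-)=R_i+Y_i-\widetilde Y_i,
\]
and therefore
\begin{equation}\label{eq:thin}
m(\ell-a_1)\le\sum_{i\notin S}a_i\widetilde Y_i\le\sum_{i\notin S}a_iY_i+\sum_{i\notin S}a_iR_i.
\end{equation}
The rule for ignoring arrivals is predictable, and $t_m$ is a stopping time. The compensation formula for marked Poisson processes and \eqref{eq:cycle} give
\[
\Eb\sum_{i\notin S}a_iR_i
=\Eb\int_0^{t_m}\ind{\widetilde\Phi(t)<\ell}\sum_{i\notin S}\frac{a_i\lambda_i}{\mu}\ind{\widetilde V_i(t)=0}\,dt
\le\frac{\ell\lambda_1}{\mu}\,mD.
\]
Finally, $m^{-1}\sum_{i\notin S}a_iY_i$ is bounded and tends almost surely to $G_S$. Taking expectations in \eqref{eq:thin} and dividing by $m$ yields the second alternative.
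\end{proof}

\begin{thm}\label{thm:expl}\mbox{}
\begin{enumerate}
\item If $\Gamma>L+\ln2$, the network is transient.
\item If $\sigma\le T$, $L\ge1$ and $\Gamma\le L-\ln\bigl(8WL\log_2(4n)\bigr)$, the network is geometrically ergodic.
\end{enumerate}
\end{thm}
\begin{proof}
1. The function
\[
\psi(\theta)=\theta\ln\frac2{\theta T}-\sum_{i=1}^na_i(\theta-\lambda_i)
\]
is concave, and $\psi(\lambda_1)=\lambda_1(L+\ln2-\Gamma)<0$. Put
\[
\beta=-\psi'(\lambda_1)=1+\sum_ia_i-L-\ln2.
\]
Since $\sum_{i\ge2}a_i\ge\Gamma$, we have $\beta>a_1$. For every ergodic $S$ containing $1$, Lemma~\ref{lem:up} and concavity give
\[
\sum_{i\in S}a_i(\lambda_i-\theta_S)
=\theta_SG_S-\sum_{i=1}^na_i(\theta_S-\lambda_i)
\le\psi(\theta_S)<\beta(\lambda_1-\theta_S).
\]
So Lemma~\ref{lem:avg} applies with $\Sc=\{S:1\in S\}$ and $c_i=a_i-\beta\ind{i=1}$. By compactness, the neighbourhood it provides contains $\{N_1\ge r\}$ for some $r>m$.

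Let $F=\sum_ic_iN_i$. For the network, the sequence $\exp(\eps F(X_{ms}))$, $s\ge0$, stopped when first $N_1(ms)<r$, is a supermartingale. If it is stopped, its value is at least $e^{-\eps\beta r}$. Since $c_1<0$, we can start from a state with $F<-\beta r$. With positive probability we then have $N_1(ms)\ge r$ for all $s$. As $N_1$ drops by at most one per slot and $r>m$, the empty state is never reached on this event.

2. Take $\ell=L-\ln(2WL\log_2(4n))$, so that $0<\Gamma+\ln4\le\ell<L$. Since $a_1=qe^{-L}\le e^{-L}/2$, we have $\ell a_1/(1-a_1)\le Le^{-L}<\ln2$. Hence $D\le3Te^\ell\log_2(4n)$, that is,
\[
\frac{\lambda_1D}{\mu}\le\frac3{4L}<1.
\]
Let $S$ be ergodic. The first alternative of Lemma~\ref{lem:low} gives $\theta_S>\lambda_1$. The second gives $G_S\ge\ell-\frac12-\frac34>\Gamma$. This also forces $\theta_S>\lambda_1$, because $\theta_S\le\lambda_1$ would imply $G_S\le\Gamma$. So none of the inequalities \eqref{eq:crit} can fail.
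\end{proof}

\begin{cor}\label{cor:asym}
Fix $W$ and $\sigma\le T$. For each $n$, let $\lambda_i=\alpha_i\lambda$, where $1=\alpha_1\ge\dots\ge\alpha_n>0$ may depend on $n$. Put
\[
v=\sum_{i=1}^n\alpha_i(1-\alpha_i),\qquad \widehat\lambda=\frac{(W+1)\ln v}{Tv},
\]
and assume that $\ln v/\ln\ln n\to+\infty$. Let $0<\eps<1$. For all large $n$, the network is geometrically ergodic for every $\lambda\le(1-\eps)\widehat\lambda$, and transient for every $\lambda\ge\widehat\lambda$.
\end{cor}
\begin{proof}
We have $\Gamma=(\lambda/\widehat\lambda)\ln v$ and $L=L_0-\ln(\lambda/\widehat\lambda)$, where $L_0=\ln v-\ln((W+1)\ln v)$. If $\lambda\ge\widehat\lambda$ and $v>e$, then $\Gamma\ge\ln v>L+\ln2$. If $\lambda\le(1-\eps)\widehat\lambda$, then $\Gamma\le(1-\eps)\ln v$, and $L\ge L_0\ge1$ for large $n$. As $L-\ln L$ increases on $[1,\infty)$,
\[
L-\ln\bigl(8WL\log_2(4n)\bigr)\ge L_0-\ln\bigl(8WL_0\log_2(4n)\bigr)=(1-o(1))\ln v.
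\]
Theorem~\ref{thm:expl} applies in both cases.
\end{proof}

\begin{rem}\label{rem:mono}
The stability region need not be monotone. Take $T=1$, $\sigma=0.05$, $W=3$ and $n=400$. Then $b_n\le\sum_{k\ge1}\min(1,800\cdot4^{-k})<5.05$, so $\lambda^*>0.13$. The network is therefore geometrically ergodic when all the rates equal $1/8$. Now halve every rate except $\lambda_1$. Then $\Gamma=399/128>\ln16=L+\ln2$, and the network is transient.

The effect grows with $n$. Fix $W$, $\sigma\le T$ and $0<\alpha<1$. Equal rates can be carried up to order $1/\ln n$, by Theorem~\ref{thm:main}. The rates $(\lambda,\alpha\lambda,\dots,\alpha\lambda)$ can only be carried up to order $\ln n/n$, by Corollary~\ref{cor:asym}.
\end{rem}

\section{Conclusion}
For identical greedy stations, the stability threshold of the actual network is the saturation throughput \eqref{eq:star}. Decoupling underestimates it whenever $n\ge2$. For unequal rates, Theorem~\ref{thm:gen} characterizes geometric ergodicity, and keeping every rate below the saturation throughput does not guarantee stability.

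Two questions remain. When the first failure in \eqref{eq:crit} is an equality, in particular when $\lambda=\lambda^*$, we have not decided in general whether the network is positive recurrent. Nor have we computed $\theta_k$ for $k<n$. The fair load variant of \cite{FM}, in which the slots are generated independently of the station, has not been considered.

\bigskip
\begin{center}{\bf APPENDIX}\end{center}
\appendix

\section{Inequality \eqref{eq:comp} for identical stations}\label{app:comp}
Put $p_k=2q^k$, so that $\sum_{k\ge1}p_k=\mu$ and $2\sum_{l>k}p_l=\mu p_k$. For $j\ge0$, let $B_j=1+b_j$, with $b_j$ as in \eqref{eq:star} and $0^0=1$, and let
\[
d_j=B_{j+1}-B_j=\sum_kp_k(1-p_k)^j.
\]
Then $B_0=1$, $d_0=\mu$ and $B_{j+1}\ge1+\mu$. Expand $d_j^2$, and in each term bound by $1$ the factor $(1-p_l)^j$ of larger index. This gives
\[
d_j^2\le\sum_kp_k(1-p_k)^j\Bigl(p_k+2\sum_{l>k}p_l\Bigr)
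=(1+\mu)(d_j-d_{j+1})\le B_{j+1}(d_j-d_{j+1}).
\]
Hence $d_{j+1}B_{j+1}\le d_jB_j$, and so $d_jB_j\le\mu$ for all $j$. In other words $B_{j+1}\le\varphi(B_j)$, where $\varphi(y)=y+\mu/y$. Note that $\varphi$ increases on $[1+\mu,\infty)$.

Now let $C_j=1+\mu(1-u^j)/(1-u)$. The sequence $C_j-u^{-j}$ is strictly concave. It vanishes at $j=0$, and also at $j=n$ because $1-u=\mu u^n$. For $0<j<n$ we therefore have $C_j>u^{-j}$, and
\[
C_{j+1}=C_j+\mu u^j>\varphi(C_j).
\]
Since $B_1=C_1=1+\mu$, induction gives $B_j<C_j$ for $2\le j\le n$. The case $j=n$ is \eqref{eq:comp}.

\section{Inequality \eqref{eq:cycle} for unequal rates}\label{app:cycle}
Fix the index of a cycle. We show that the expected time during which $\Phi<\ell$ in this cycle is at most $D$.

Let $J$ be the largest number of packets sent by a single station in the cycle. To send at least $k+1$ packets, a station must draw zero for each of the $k$ counters following its first transmission in the cycle. This has probability at most $q^k\le2^{-k}$, so
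\begin{equation}\label{eq:J}
\Eb J\le\sum_{k\ge0}\min(1,n2^{-k})\le\log_2(4n).
\end{equation}

Within the cycle the $V_i$ do not decrease, so $\Phi$ does not increase. Let $\zeta$ be the number of full slots of the cycle which start with $\Phi<\ell$. They are its last $\zeta$ slots. Since $\sigma\le T$, the time to be bounded is at most $T(1+\zeta)$. By \eqref{eq:J}, it suffices to prove
\begin{equation}\label{eq:zeta}
\Eb\zeta\le e^{\ell/(1-a_1)}\,\Eb J.
\end{equation}

On the event $\zeta\ge1$, number these slots $0,\dots,\zeta-1$. Let $\tau$ be the start of slot $0$, which is a stopping time. Put $O=\{i\notin S:V_i(\tau)=0\}$, so that $\sum_{i\in O}a_i<\ell$. For $i\in O$ and all $s\ge0$, let $A_i(s)$ count the packets of mark zero arriving at station $i$ in $(\tau+sT,\tau+(s+1)T]$. Define
\[
Q_i(0)=0,\qquad Q_i(s+1)=(Q_i(s)-1)^++A_i(s).
\]
Given the history up to $\tau$, the $A_i(s)$ are independent Poisson variables of mean $a_i<1$. So the $Q_i$ are independent ergodic queues, and $Q_i$ is empty with stationary probability $1-a_i$. Let $0=s_0<s_1<\cdots$ be the times at which they are all empty. The differences $s_{k+1}-s_k$ have conditional mean
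\[
\prod_{i\in O}(1-a_i)^{-1}\le e^{\ell/(1-a_1)}.
\]
Let $\kappa=\min\{k:s_k\ge\zeta\}$, with $\kappa=s_\kappa=0$ if $\zeta=0$. The event $\{\kappa>k\}$ says that slots $0,\dots,s_k$ are all full, so it is determined by the history up to $\tau+s_kT$. Wald's argument gives
\[
\Eb\zeta\le\Eb s_\kappa=\sum_{k\ge0}\Eb\bigl[(s_{k+1}-s_k)\ind{\kappa>k}\bigr]\le e^{\ell/(1-a_1)}\,\Eb\kappa.
\]

It remains to check that $\kappa\le J$. Otherwise slots $0,\dots,s_J$ are all full. Since $s_J\ge J$, each station $i$ is silent in one of them, say in slot $s'$. There are two cases.
\begin{itemize}
\item Station $i$ is non-empty at the start of slot $s'$. Its counter is then positive, and remains so until the cycle ends.
\item Station $i$ is empty at the start of slot $s'$. Then $i\in O$, since $V_i$ does not decrease within the cycle. For $s'\le s\le s_J$, let $Z_i(s)$ be the number of consecutive packets of mark zero at the head of its queue at the start of slot $s$. The station is ready exactly when $Z_i(s)>0$. We have $Z_i(s')=0$, and $Z_i(s+1)\le(Z_i(s)-1)^++A_i(s)$ for $s'\le s<s_J$. Hence $Z_i(s_J)\le Q_i(s_J)=0$.
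\end{itemize}
So no station is ready in slot $s_J$, which is a contradiction. This proves \eqref{eq:zeta}, and summing over the first $m$ cycles gives \eqref{eq:cycle}.

\begin{thebibliography}{99}
\bibitem{Be} M.~Bena\"{\i}m, Stochastic persistence, arXiv:1806.08450.
\bibitem{Bi} G.~Bianchi, Performance analysis of the IEEE 802.11 distributed coordination function, \emph{IEEE J. Sel. Areas Commun.} 18 (2000), 535--547.
\bibitem{BMP} C.~Bordenave, D.~McDonald and A.~Prouti\`ere, Asymptotic stability region of slotted-Aloha, arXiv:0809.5023.
\bibitem{BJL} S.~Borst, M.~Jonckheere and L.~Leskel\"a, Stability of parallel queueing systems with coupled service rates, \emph{Discrete Event Dyn. Syst.} 18 (2008), 447--472.
\bibitem{CBLW} F.~Cecchi, S.~Borst, J.~van Leeuwaarden and P.~Whiting, Mean-field limits for large-scale random-access networks, arXiv:1611.09723.
\bibitem{Du} K.~R.~Duffy, Mean field Markov models of wireless local area networks, \emph{Markov Process. Related Fields} 16 (2010).
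\bibitem{FMM} G.~Fayolle, V.~A.~Malyshev and M.~V.~Menshikov, \emph{Topics in the Constructive Theory of Countable Markov Chains}, Cambridge University Press, 1995.
\bibitem{FM} G.~Fayolle and P.~Muhlethaler, A Markovian analysis of IEEE 802.11 broadcast transmission networks with buffering, \emph{Probab. Engrg. Inform. Sci.} 30 (2016); arXiv:1506.06011, whose numbering is used here.
\bibitem{HDML} K.~D.~Huang, K.~R.~Duffy, D.~Malone and D.~J.~Leith, Investigating the validity of IEEE 802.11 MAC modeling hypotheses, \emph{Proc. IEEE PIMRC}, 2008.
\bibitem{MC} X.~Ma and X.~Chen, Saturation performance of IEEE 802.11 broadcast networks, \emph{IEEE Commun. Lett.} 11 (2007).
\bibitem{MT} S.~Meyn and R.~L.~Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
\bibitem{Sz} W.~Szpankowski, Stability conditions for some distributed systems: buffered random access systems, \emph{Adv. Appl. Probab.} 26 (1994), 498--515.
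\bibitem{TBX} I.~Tinnirello, G.~Bianchi and Y.~Xiao, Refinements on IEEE 802.11 distributed coordination function modeling approaches, \emph{IEEE Trans. Veh. Technol.} 59 (2010), 1055--1067.
\bibitem{VBLP} P.~van de Ven, S.~Borst, J.~van Leeuwaarden and A.~Prouti\`ere, Insensitivity and stability of random-access networks, \emph{Performance Evaluation} 67 (2010), 1230--1242.
\end{thebibliography}
\end{document}
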